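# The number of functions needed for optimal aggregation under several losses at once

Claude

*Autonomous unpublished manuscript*

**Abstract**

The empirical star algorithm combines two of $d$ reference functions and matches the best of them up to $C\log(d\varepsilon^{-1})/n$, with probability $1-\varepsilon$. This note asks how many reference functions a single predictor must use to have this guarantee for a whole family of losses. The outputs lie in a bounded interval, and the losses have second derivatives in $[b_1,b_2]$, with $b_1>0$, and a common Bayes predictor. The answer is a set covering number attached to the family. It is exact when the reference functions stay away from the ends of the interval, and correct to within one otherwise. In the worst case, the number of functions needed is $\max(m,2)$ for $m$ losses, $\lfloor\rho\rfloor+1$ for losses whose weight functions have the same shape up to a factor $\rho$, and of order $1+\log(b_2/b_1)$ in general. Two functions suffice whenever $b_2<2b_1$.

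## 1. Context

Fix $0\le\tau<1/2$ and put $T=[\tau,1-\tau]$. Let $g_1,\dots,g_d$, $d\ge2$, be measurable functions from a space $\mathcal X$ to $T$. The data $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a pair $(X,Y)$ with unknown law $P$ on $\mathcal X\times[0,1]$.

Let $0<b_1\le b_2$ and $\kappa=b_2/b_1$. By a *loss* we mean a measurable function $\ell:[0,1]^2\to\mathbb R$, twice differentiable in its second variable, such that
$$\ell(y,y)=\ell'(y,y)=0,\qquad b_1\le\ell''(y,t)\le b_2. \tag{1.1}$$
Primes denote derivatives in the prediction $t$. Up to rescaling and the condition $\ell'(y,y)=0$, these are the losses of Section 6 of Audibert's note [2]. The risk and the empirical risk are
$$R_\ell(g)=\mathbb E\,\ell(Y,g(X)),\qquad r_\ell(g)=\frac1n\sum_{i=1}^n\ell(Y_i,g(X_i)).$$

For a nonempty, possibly infinite family $\mathcal L$ of losses, set
$$\mathcal E(g)=\sup_{\ell\in\mathcal L}\Big[R_\ell(g)-\min_jR_\ell(g_j)\Big].$$
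We assume throughout that $\mathcal L$ is *compatible*: for every law of $Y$, the minimizer of $t\mapsto\mathbb E\,\ell(Y,t)$ is the same for all $\ell\in\mathcal L$. Otherwise, taking two distinct minimizers as constant reference functions keeps $\mathcal E$ away from zero. For example, any family of Bregman losses
$$\ell(y,t)=\int_y^t(u-y)w(u)\,du \tag{1.2}$$
is compatible, the minimizer being the mean.

A procedure is *$s$-sparse* if it selects from the data a set $\hat S$ of at most $s$ indices and a measurable $[0,1]$-valued map $\hat F$, and returns $\hat g=\hat F((g_j)_{j\in\hat S})$. It is *optimal* if, for every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
$$\mathcal E(\hat g)\le C\,\frac{\log(d\varepsilon^{-1})}{n}, \tag{1.3}$$
where $C$ does not depend on $\mathcal X$, $d$, the $g_j$, $P$, $n$ or $\varepsilon$. As in [2], the procedure is not given $\varepsilon$. Our aim is to find
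$$s^*=\text{the least }s\text{ for which an optimal }s\text{-sparse procedure exists}.$$

For the square loss alone, the star algorithm [1, 2] is optimal with two functions, and selecting one function is not optimal; see also Gaïffas and Lecué [6]. With several losses, the best reference function varies with the loss, and it is not evident that $s^*$ is finite.

Prediction for several losses at once has been studied without the sparsity constraint. Chernov and Vovk [3] obtain regret of order $\log(md)$ for $m$ mixable proper losses and binary outcomes, using all the reference functions. The general problem is now called omniprediction [8]; see [5, 12] for recent work on curved losses. The closest method to ours is that of Gibbs and Tibshirani [7]. They fit one function for each threshold of a grid that grows with $n$, merge these functions, and obtain the rate $n^{-1/2}$, up to logarithms, for all bounded binary proper losses. We know of no earlier determination of $s^*$ for more than one loss.

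## 2. The spliced star algorithm

Convex combinations cannot achieve (1.3) in general, even for two losses (Section 7). We replace them by the following operation. Partition $T$ into intervals $J_1,\dots,J_K$ and attach to each $J_k$ a function $h_k:\mathcal X\to T$, called a *piece*. The resulting *splice* is
$$q(x)=\tau+\sum_{k=1}^K\mathrm{Leb}\{t\in J_k:\ t<h_k(x)\}.$$
Let $\tilde R_\ell(q)$ and $\tilde r_\ell(q)$ be the expectation and the sample mean of
$$\ell(Y,\tau)+\sum_{k=1}^K\int_{J_k}\ell'(Y,t)\,\mathbf 1\{t<h_k(X)\}\,dt .$$
The intervals and pieces are regarded as part of $q$. Since $\ell'(y,\cdot)$ increases, its integral over a subset of $T$ of given measure is smallest when the subset is an initial interval. Hence
$$R_\ell(q)\le\tilde R_\ell(q). \tag{2.1}$$
A splice with a single piece $h$ equals $h$, and then $\tilde r_\ell=r_\ell$. Define the *empirical margin*
$$\mathcal M(q)=\inf_{\ell\in\mathcal L}\Big[\min_jr_\ell(g_j)-\tilde r_\ell(q)\Big].$$

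The algorithm has two integer parameters $s\ge2$ and $N\ge1$.

1. Choose a center $\hat e\in\operatorname{argmax}_j\mathcal M(g_j)$. Put
$$\delta_j^2=\frac1n\sum_{i=1}^n[g_j(X_i)-g_{\hat e}(X_i)]^2,\qquad \check g_j=\frac{g_j+g_{\hat e}}2 .$$
Call $j$ a *contender* if $j=\hat e$, or if $r_\ell(g_j)-r_\ell(g_{\hat e})<b_1\delta_j^2/8$ for some $\ell\in\mathcal L$.

2. Consider the splices with at most $3N$ pieces, each of the form $g_j$ or $\check g_j$ for a contender $j$, that involve at most $s$ reference functions altogether. Return one with the largest empirical margin, denoted $\hat g^{(\mathrm{spl})}$.

The maximum exists because $\mathcal M$ is continuous in the endpoints of the intervals. For a single loss, the center is the empirical risk minimizer.

Several ingredients are borrowed. The two stages are those of [1]. Preselection appears in [10], and midpoints in [9, 13]. Absorbing random fluctuations by a quadratic empirical margin is the offset method of [11]. The decomposition of a loss along thresholds is that of [4], also used in [7].

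## 3. The main results

The *weight function* of a loss is
$$w_\ell(t)=\ell'(0,t)-\ell'(1,t).$$
For (1.2), it equals $w$. By (1.1), $b_1\le w_\ell\le b_2$ and $|w_\ell'|\le b_2$. For a finite set $A$, write $w_\ell(A)=\sum_{t\in A}w_\ell(t)$.

For $s\ge1$ and $\eta\ge0$, we say that $\mathcal L$ has *property $\mathrm P(s,\eta)$* if every finite list $A_1,\dots,A_d$ of finite subsets of the interior of $T$ contains between one and $s$ sets whose union $U$ satisfies
$$w_\ell(U\setminus A_j)\ge(1+\eta)\,w_\ell(A_j\setminus U)\qquad\text{for all }j\text{ and all }\ell\in\mathcal L. \tag{3.1}$$
Equivalently, $w_\ell(U)-w_\ell(A_j)\ge\eta\,w_\ell(A_j\setminus U)$. Thus $U$ must outweigh each single set under each weight function. Let
$$s_0=\min\{s:\mathrm P(s,0)\text{ holds}\},\qquad s_1=\min\{s:\mathrm P(s,\eta)\text{ holds for some }\eta>0\}.$$

**Theorem 1** *Let $\mathcal L$ be a compatible family of losses satisfying (1.1). Then $s_0$ is finite and $\max(2,s_0)\le s_1\le s_0+1$. Moreover:*

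*(i) If $\mathrm P(s,\eta)$ holds with $0<\eta\le1$, the spliced star algorithm with $N=\lceil96\kappa^3(s+2)/\eta\rceil$ satisfies (1.3) with $C=c\,b_1\kappa^{13}s^2\eta^{-3}$, where $c$ is a numerical constant.*

*(ii) If $s\ge s_0$, some $s$-sparse procedure satisfies $\mathcal E(\hat g)\le c\,b_1\kappa^2\sqrt{\log(dn\varepsilon^{-1})/n}$ with probability at least $1-\varepsilon$, for every $\varepsilon\in(0,1)$.*

*(iii) If $s<s_0$, there are reference functions and a law $P$ for which $\mathcal E$ is bounded away from zero over all functions of $s$ reference functions.*

*(iv) If $\tau>0$ and $s<s_1$, no $s$-sparse procedure is optimal.*

*Consequently $s^*=s_1$ when $\tau>0$, and $s_1-1\le s^*\le s_1$ when $\tau=0$.*

For one loss, $s_0=1$ and $s_1=2$. This is the familiar contrast between empirical risk minimization and the star algorithm. In general, one function more than is needed for consistency is enough for the optimal rate.

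**Theorem 2** *Let $\mathcal L$ be a compatible family of losses satisfying (1.1).*

*(a) If $\mathcal L$ has $m$ elements, then $s^*\le\max(m,2)$.*

*(b) Suppose that for some positive continuous function $v$ and some $\rho\ge1$, every $\ell\in\mathcal L$ satisfies $\max_T(w_\ell/v)\le\rho\min_T(w_\ell/v)$. Then $s^*\le\lfloor\rho\rfloor+1$. In particular, $s^*=2$ if $b_2<2b_1$.*

*(c) In all cases $s^*\le11+12\log\kappa$, and with this many functions the constant in (1.3) depends only on $b_1$ and $b_2$.*

*For $\tau=0$, the bounds (a) and (b) are attained, for every $m$ and every $\rho$, by families of Bregman losses with suitable $b_1,b_2$. For $\tau=0$ and any $b_1\le b_2$, some family of Bregman losses has $s^*\ge\lfloor(\log_2\kappa-4)/12\rfloor$.*

In Sections 4 to 6 we divide the losses by $b_1$, so that $b_1=1$ and $b_2=\kappa$. We have not tried to optimize the constants.

## 4. An intermediate result on the empirical margin

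The following inequality is deterministic.

**Theorem 3** *Under the assumptions of Theorem 1(i), for every sample,*
$$\mathcal M(\hat g^{(\mathrm{spl})})\ge\gamma\,\delta^2,\qquad\text{where }\ \gamma=\frac{\eta}{3072\,\kappa^3}\ \text{ and }\ \delta^2=\max_{j\text{ contender}}\delta_j^2 .$$

Note that $s\ge2$ here: two singletons at nearby points show that $\mathrm P(1,\eta)$ fails for every $\eta>0$.

We need two lemmas. The first is a form of Osband's principle (see [16]).

**Lemma 4** *The function $V(y,t)=\ell'(y,t)/w_\ell(t)$ does not depend on $\ell\in\mathcal L$, and $|V|\le\kappa$.*

*Proof.* Let $\ell,\tilde\ell\in\mathcal L$ and $y<t<y'$. Some law charging exactly $y$ and $y'$ has $\mathbb E\,\ell'(Y,t)=0$. By compatibility, $\mathbb E\,\tilde\ell'(Y,t)=0$ too, so $\tilde\ell'(y,t)/\ell'(y,t)=\tilde\ell'(y',t)/\ell'(y',t)$. For $0<t<1$, the function $\tilde\ell'(\cdot,t)$ is therefore a constant multiple of $\ell'(\cdot,t)$, and the constant must be $w_{\tilde\ell}(t)/w_\ell(t)$. The cases $t=0,1$ follow by continuity, and the bound follows from (1.1). □

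**Lemma 5** *Assume $\mathrm P(s,\eta)$ with $\eta\ge0$. Let $t_1<\dots<t_N$ belong to $[\tau,1-\tau)$, and let $(x_j)$ be a finite list of vectors in $\mathbb R^N$. There is a nonempty set $S$ of at most $s$ indices such that, with $y_k=\max_{i\in S}x_{i,k}$,*
$$\sum_kw_\ell(t_k)(y_k-x_{j,k})_+\ge(1+\eta)\sum_kw_\ell(t_k)(x_{j,k}-y_k)_+\qquad\text{for all }j,\ \ell .$$

*Proof.* After a translation, all $x_{j,k}$ are nonnegative. For a large integer $M$, apply the property to
$$A_j=\{t_k+i/M^2:\ 1\le k\le N,\ 1\le i\le Mx_{j,k}\}.$$
The same set $S$ is obtained for infinitely many $M$. Divide (3.1) by $M$ and pass to the limit. □

For functions $g,h$ with values in $T$, define
$$f_{g,h}(t)=-\frac1n\sum_{i=1}^nV(Y_i,t)\big[\mathbf 1\{t<h(X_i)\}-\mathbf 1\{t<g(X_i)\}\big],$$
and let $\bar f_{g,h}$ be the same expression with the sample mean replaced by the expectation. For every splice $q$,
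$$r_\ell(g)-\tilde r_\ell(q)=\sum_k\int_{J_k}w_\ell f_{g,h_k},\qquad R_\ell(g)-\tilde R_\ell(q)=\sum_k\int_{J_k}w_\ell\bar f_{g,h_k}. \tag{4.1}$$

Let $f$ be bounded and let $J\subset[u,u']$ be an interval. Writing $w_\ell(t)=w_\ell(u)+\int_u^tw_\ell'$ and applying Fubini's theorem gives
$$\Big|\int_Jw_\ell f-w_\ell(u)\int_Jf\Big|\le\kappa(u'-u)\max_{J'\subset[u,u']}\Big|\int_{J'}f\Big|. \tag{4.2}$$
Here and below, such maxima are over intervals, possibly empty.

*Proof of Theorem 3.* Split $T$ into intervals $I_1,\dots,I_N$ of equal length, with left endpoints $t_k$. Put
$$\theta=\frac\kappa N\le\frac{\eta}{96\kappa^2(s+2)}.$$
For a bounded function $f$, let
$$a_k=\max_{J\subset I_k}\Big|\int_Jf\Big|,\qquad p_k=\max_{J\subset I_k}\int_Jf,\qquad\|f\|=\sum_ka_k,\qquad\|f\|_+=\sum_kp_k .$$
The complement in $I_k$ of an interval consists of at most two intervals, and $\int_{I_k}f\le p_k$. Hence $a_k\le2p_k-\int_{I_k}f$. As $1\le w_\ell\le\kappa$, this gives $w_\ell(t_k)\int_{I_k}f\le2\kappa p_k-a_k$. By (4.2) and $\theta\le1/2$,
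$$\int_Tw_\ell f\le2\kappa\|f\|_+-\tfrac12\|f\|. \tag{4.3}$$

Abbreviate $f_j=f_{g_{\hat e},g_j}$ and $\check f_j=f_{g_{\hat e},\check g_j}$, and set
$$D=\max_{j\text{ contender}}\max(\|f_j\|,\|\check f_j\|),\qquad\Delta=-\mathcal M(g_{\hat e})\ge0 .$$
Strong convexity gives $r_\ell(\check g_j)\le\frac12[r_\ell(g_j)+r_\ell(g_{\hat e})]-\delta_j^2/8$. So for each contender $j$, there is a loss $\ell$ with
$$\int_Tw_\ell f_j\ge-\frac{\delta_j^2}8,\qquad\int_Tw_\ell\check f_j\ge\frac{\delta_j^2}{16}. \tag{4.4}$$
The second inequality and (4.3) yield $\delta^2\le32\kappa D$. It is thus enough to find a splice, allowed in the second stage, with margin at least $\eta D/(96\kappa^2)$.

**First case: $\Delta\le D/(24\kappa)$.** Here two functions suffice. Take a contender $j$ attaining $D$, and a loss satisfying (4.4). By (4.3),
$$0\le\int_Tw_\ell f_j+2\int_Tw_\ell\check f_j\le6\kappa\max(\|f_j\|_+,\|\check f_j\|_+)-\frac D2 .$$
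Hence $f=f_{g_{\hat e},h}$ satisfies $\|f\|_+\ge D/(12\kappa)$ for some $h\in\{g_j,\check g_j\}$.

In each $I_k$, use the piece $h$ on an interval attaining $p_k$, and $g_{\hat e}$ elsewhere. The resulting splice $q$ has at most $3N$ pieces. By (4.1) and (4.2), *every* $\ell\in\mathcal L$ satisfies $r_\ell(g_{\hat e})-\tilde r_\ell(q)\ge\|f\|_+-\theta D$. Therefore
$$\mathcal M(q)\ge\frac D{12\kappa}-\theta D-\Delta\ge\frac{\eta D}{96\kappa^2}.$$

**Second case: $\Delta>D/(24\kappa)$.** Apply Lemma 5 to the vectors $x_{j,k}=\int_{I_k}f_j$, with $j$ ranging over the contenders. Let $q$ use on $I_k$ a function $g_i$, $i\in S$, such that $x_{i,k}=y_k$. For a contender $j$, put
$$G_j(\ell)=\sum_kw_\ell(t_k)(y_k-x_{j,k}),\qquad\nu_j=\sum_k(y_k-x_{j,k})_+ .$$
Since $\eta/(1+\eta)\ge\eta/2$, the lemma gives
$$\tfrac\eta2\,\nu_j\le G_j(\ell)\le\kappa\nu_j\qquad\text{for all }\ell\in\mathcal L. \tag{4.5}$$

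The choice of the center prevents $\nu_j$ from being small. Indeed, for contenders $i$ and $j$, (4.2) and (4.5) give
$$r_\ell(g_j)-r_\ell(g_i)\le G_j(\ell)-G_i(\ell)+2\theta D\le\kappa\nu_j+2\theta D .$$
For every loss, $\min_ir_\ell(g_i)$ is attained at a contender. Hence
$$\Delta\le-\mathcal M(g_j)\le\kappa\nu_j+2\theta D .$$

Now apply (4.2) to $g_j$ and to the at most $s$ functions used in $q$. For every contender $j$ and every loss,
$$r_\ell(g_j)-\tilde r_\ell(q)\ge G_j(\ell)-(s+1)\theta D\ge\frac{\eta\Delta}{2\kappa}-(s+2)\theta D\ge\frac{\eta D}{96\kappa^2}.$$
This is the required bound on $\mathcal M(q)$. □

## 5. Proof of Theorem 1

Finiteness of $s_0$ and $s_1$ is proved in Section 6, part (c). Clearly $s_0\le s_1$, and we have seen that $s_1\ge2$.

Suppose that $U$ satisfies (3.1) with $\eta=0$. Let $U'=U\cup A_i$, where $i$ maximizes $|A_i\setminus U|$. Then
$$w_\ell(U')-w_\ell(A_j)\ge|A_i\setminus U|\ge|A_j\setminus U|\ge w_\ell(A_j\setminus U')/\kappa .$$
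So $\mathrm P(s,0)$ implies $\mathrm P(s+1,1/\kappa)$, and $s_1\le s_0+1$.

### Proof of (i)

**Lemma 6** *Fix $g,h:\mathcal X\to T$, $\lambda\in(0,1]$ and $L>0$. With probability at least $1-4e^{-nL}$,*
$$Z:=\max_{u\in T}\Big|\int_\tau^u(f_{g,h}-\bar f_{g,h})\Big|\le2\kappa\Big(\lambda\,\mathbb E(h-g)^2+\frac L\lambda\Big).$$

*Proof.* Given the sample, draw independently $\omega_i$ uniformly between $g(X_i)$ and $h(X_i)$, and let $\xi_i=(h-g)(X_i)\,V(Y_i,\omega_i)$. Then $-n\int_\tau^uf_{g,h}$ is the conditional expectation of $\sum_i\xi_i\mathbf 1\{\omega_i\le u\}$. Let $\sigma_i$ be independent uniform signs. Symmetrization [17, Lemma 2.3.1] and Jensen's inequality give
$$\mathbb E\exp\Big(\frac{\lambda nZ}{2\kappa}\Big)\le\mathbb E\exp\Big(\frac\lambda\kappa\max_u\Big|\sum_i\sigma_i\xi_i\mathbf 1\{\omega_i\le u\}\Big|\Big).$$

Condition on the pairs $(\xi_i,\omega_i)$ and sort the indices by $\omega_i$. The inner sums become partial sums of independent symmetric variables. By Lévy's inequality, the tail of their largest absolute value is at most twice that of $|\sum_i\sigma_i\xi_i|$. The right side is therefore at most
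$$4\big[\mathbb E\cosh(\lambda\xi_1/\kappa)\big]^n\le4\exp\big(n\lambda^2\,\mathbb E(h-g)^2\big),$$
because $|\xi_1|\le\kappa|h-g|(X_1)$ and $\cosh x\le1+x^2$ on $[-1,1]$. Markov's inequality concludes the proof. □

Take $L=\log(9d^2\varepsilon^{-1})/n$ and $\lambda=\gamma/(64N\kappa^2)$. Let $\delta_{ij}^2$ be the sample mean of $W=(g_i-g_j)^2(X)\in[0,1]$. By the one-sided Bernstein inequality [2, Lemma 3], with probability at least $1-e^{-nL}$,
$$\mathbb EW-\delta_{ij}^2\le\sqrt{2L\,\mathbb EW^2}\le\tfrac12\mathbb EW+L,$$
and so $\mathbb EW\le2\delta_{ij}^2+2L$.

Apply this bound to all pairs $(i,j)$, and Lemma 6 to $g=g_i$ and $h\in\{g_j,(g_i+g_j)/2\}$. All these inequalities hold on an event of probability at least $1-\varepsilon$. On this event, (4.2) with $[u,u']=T$ shows that for all such $g,h$, every interval $J\subset T$ and every loss,
$$\Big|\int_Jw_\ell(f_{g,h}-\bar f_{g,h})\Big|\le4\kappa Z\le16\kappa^2\lambda\delta_{ij}^2+\frac{24\kappa^2L}\lambda=\frac{\gamma\delta_{ij}^2}{4N}+\frac{1536N\kappa^4L}\gamma. \tag{5.1}$$

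Fix $j$ and $\ell$. We use (2.1), then (4.1) with $g=g_{\hat e}$, then (5.1) for $g_j$ and for each of the at most $3N$ pieces of $\hat g=\hat g^{(\mathrm{spl})}$. This gives
$$R_\ell(\hat g)-R_\ell(g_j)\le\Big[\tilde r_\ell(\hat g)-r_\ell(g_j)+\frac{3\gamma}4\delta^2+\frac\gamma4\delta_j^2\Big]+\frac{6144N^2\kappa^4L}\gamma .$$

If $j$ is a contender, then $\delta_j\le\delta$ and the bracket is nonpositive by Theorem 3. Otherwise $r_\ell(g_j)\ge r_\ell(g_{\hat e})+\delta_j^2/8$. Theorem 3 then gives $\tilde r_\ell(\hat g)-r_\ell(g_j)\le-\gamma\delta^2-\delta_j^2/8$, and the bracket is again nonpositive. Substituting the values of $N$, $\gamma$ and $L$ proves (i).

### Proof of (ii)

Split $T$ into $n$ equal intervals $I_k$ with left endpoints $t_k$. Let $x_{j,k}=\int_{I_k}f_{\tau,g_j}$, where $\tau$ stands for the constant function. Apply Lemma 5 with $\eta=0$, and let $\hat g$ use on $I_k$ a function $g_i$, $i\in S$, with $x_{i,k}=y_k$. Then $\sum_kw_\ell(t_k)(y_k-x_{j,k})\ge0$ for all $j$ and $\ell$.

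Each $x_{j,k}$ is an average of $n$ independent variables bounded by $\kappa/n$. By Hoeffding's inequality, with probability at least $1-\varepsilon$ they all lie within $(\kappa/n)\sqrt{2\log(2dn\varepsilon^{-1})/n}$ of their means. Also $|\bar f_{\tau,g_j}|\le\kappa$, and $|w_\ell-w_\ell(t_k)|\le\kappa/n$ on $I_k$. From (2.1) and (4.1) we obtain
$$\mathcal E(\hat g)\le2\kappa^2\sqrt{\frac{2\log(2dn\varepsilon^{-1})}n}+\frac{2\kappa^2}n .$$

### Proof of (iii) and (iv)

We turn a list of sets $A_1,\dots,A_d$ into an aggregation problem in which $g_j$ reveals a hidden sign exactly on $A_j$. We may assume that $d\ge2$ and that $\Omega=\bigcup_jA_j$ is nonempty.

Let $\varphi(t)=V(0,t)$. Then $\varphi(0)=0$, $\varphi(1)=1$, and
$$\varphi'(t)=\frac{\ell''(0,t)\,|\ell'(1,t)|+\ell''(1,t)\,\ell'(0,t)}{w_\ell(t)^2}\in[1/\kappa,\kappa].$$
If $Y$ is Bernoulli with mean $p$, then
$$\frac d{dt}\,\mathbb E\,\ell(Y,t)=w_\ell(t)[\varphi(t)-p]. \tag{5.2}$$

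Take $\zeta>0$ so small that $\varphi(t)\pm2\zeta\in\varphi(T)$ for all $t\in\Omega$. For $t\in\Omega$, define
$$c(t)=\frac12\int_0^1\big(\zeta-|\varphi(u)-\varphi(t)|\big)_+du,\qquad\tilde w_\ell(t)=\frac1{2c(t)}\int_0^1w_\ell(u)\big(\zeta-|\varphi(u)-\varphi(t)|\big)_+du .$$
We have $c(t)\ge\zeta^2/(2\kappa)$ and $\tilde w_\ell\ge1$. Moreover $\tilde w_\ell(t)\to w_\ell(t)$ as $\zeta\to0$.

Let $\mathcal X=\Omega\times\{-1,1\}$. Give the point $(t,\sigma)$ probability $a/(2c(t))$, where $a$ is the normalizing constant. Set
$$g_j(t,\sigma)=\begin{cases}\varphi^{-1}(\varphi(t)+\sigma\zeta)&\text{if }t\in A_j,\\ t&\text{otherwise.}\end{cases}$$
Under $P$, given $X=(t,\sigma)$, let $Y$ be Bernoulli with mean $\varphi(t)+\sigma\zeta$.

Fix a set of indices $S$, an index $j$ and $\alpha\in[0,1]$, and put $U=\bigcup_{i\in S}A_i$. Define $Q$ like $P$, except that the mean is $\varphi(t)+\sigma(1+\alpha)\zeta$ when $t\in A_j\setminus U$.

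We use (5.2) to compare predictions with the prediction $t$ under $Q$, conditionally on $t$ and on average over $\sigma$. Let $g$ be any function of $(g_i)_{i\in S}$.

- If $t\notin U$, then $g$ does not depend on $\sigma$, so it gains nothing over $t$.
- If $t\in U$, then $g$ gains at most as much as the Bayes predictor, namely $c(t)\tilde w_\ell(t)$.
- The function $g_j$ gains $c(t)\tilde w_\ell(t)$ on $A_j\cap U$ and zero outside $A_j$. On $A_j\setminus U$, it gains
$$\frac12\int_{|\varphi(u)-\varphi(t)|\le\zeta}w_\ell(u)\big[(1+\alpha)\zeta-|\varphi(u)-\varphi(t)|\big]du\ge(1+\alpha)c(t)\tilde w_\ell(t).$$

Summing over $t$, we find that under $Q$, for every such $g$ and every $\ell\in\mathcal L$,
$$\mathcal E(g)\ge a\big[(1+\alpha)\tilde w_\ell(A_j\setminus U)-\tilde w_\ell(U\setminus A_j)\big]. \tag{5.3}$$

For (iii), start from sets that violate $\mathrm P(s,0)$ and take $\alpha=0$, so that $Q=P$. Each of the finitely many nonempty $S$ with $|S|\le s$ has a pair $(j,\ell)$ violating (3.1). For small $\zeta$, the right side of (5.3) is positive for all these triples. This proves (iii).

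For (iv), suppose that $\tau>0$ and that an $s$-sparse procedure satisfies (1.3). We may assume that $\hat S$ is never empty. Put
$$\beta=\min_T\varphi(1-\varphi)>0,\qquad\alpha=\min\Big(1,\frac\beta{4\kappa C}\Big).$$
We show that $\mathrm P(s,\alpha/2)$ holds.

Start from an arbitrary list of sets. Some $S$ satisfies $P^{\otimes n}(\hat S=S)\ge2^{-d}$ for infinitely many $n$. Fix $j$ and the corresponding law $Q$. Then
$$\chi:=\int\Big(\frac{dP}{dQ}\Big)^2dQ-1\le\sum_{t\in A_j\setminus U}\frac a{c(t)}\cdot\frac{\alpha^2\zeta^2}\beta\le\frac{2\kappa a\alpha^2}\beta\,\tilde w_\ell(A_j\setminus U).$$
By the Cauchy–Schwarz inequality, $Q^{\otimes n}(\hat S=S)\ge4^{-d}e^{-n\chi}$ for the same values of $n$.

Apply (1.3) under $Q$ with $\varepsilon$ equal to half this lower bound. The event on which (1.3) holds must meet $\{\hat S=S\}$. So the right side of (5.3) is at most $C\chi+C\log(2d\,4^d)/n$. Letting $n\to\infty$ and using the choice of $\alpha$, we get
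$$\tilde w_\ell(U\setminus A_j)\ge(1+\alpha/2)\,\tilde w_\ell(A_j\setminus U)\qquad\text{for all }j,\ \ell .$$
Finally, let $\zeta\to0$ along a sequence on which $S$ is constant. This gives (3.1) with $\eta=\alpha/2$, which does not depend on the sets. Hence $s\ge s_1$. □

## 6. Proof of Theorem 2

### Upper bounds

By Theorem 1(i), it suffices to bound $s_1$.

**(a)** Let $w_1,\dots,w_m$ be the weight functions. Let $B_i$ be a set of the list with the largest $w_i$-weight. Put $U=\bigcup_iB_i$ and $\Gamma_i=\max_j|A_j\setminus B_i|$.

If $|U\setminus B_i|\ge\Gamma_i/(2\kappa)$ for all $i$, then for all $i$ and $j$,
$$w_i(U)-w_i(A_j)\ge w_i(U\setminus B_i)\ge\frac{\Gamma_i}{2\kappa}\ge\frac{w_i(A_j\setminus U)}{2\kappa^2}.$$

Otherwise, fix $i$ with $|U\setminus B_i|<\Gamma_i/(2\kappa)$, and let $U'$ be the union of $B_i$ and a set attaining $\Gamma_i$. For all $k$ and $j$,
$$w_k(U')\ge w_k(B_i)+\Gamma_i,\qquad w_k(A_j)\le w_k(U)\le w_k(B_i)+\Gamma_i/2 .$$
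So $w_k(U')-w_k(A_j)\ge\Gamma_i/2\ge w_k(A_j\setminus U')/(2\kappa)$. The two cases together give $\mathrm P(\max(m,2),1/(2\kappa^2))$.

**(b)** We use the greedy rule for maximum coverage [14]. Pick $s$ sets in turn, each adding the largest possible $v$-weight to the union, and let $U$ be the final union.

Fix $j$. The first set has weight at least $v(A_j)$, and each later one adds at least $v(A_j\setminus U)$. Hence $v(U)\ge v(A_j)+(s-1)v(A_j\setminus U)$, that is, $v(U\setminus A_j)\ge s\,v(A_j\setminus U)$. It follows that
$$w_\ell(U\setminus A_j)\ge\frac s\rho\,w_\ell(A_j\setminus U)\qquad\text{for all }\ell\in\mathcal L. \tag{6.1}$$
Thus $s_1\le\lfloor\rho\rfloor+1$.

When $\kappa<2$, take $v=1$ and $\rho=\kappa$ to get $s^*\le2$. The reverse inequality $s^*\ge2$ always holds. For $\tau>0$ it follows from Theorem 1(iv), and it passes to $\tau=0$ because a procedure optimal for $\tau=0$ is optimal for every $\tau$.

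**(c)** We use the fact that convexity limits the variation of $\log w_\ell$. For binary proper losses this is due to Reid and Williamson [15].

On each of the intervals $[0,1/(2\kappa)]$ and $[1-1/(2\kappa),1]$, the hypothesis of (b) holds with $v=1$ and $\rho=3/2$. Between them, consider
$$\Lambda(t)=\log\ell'(0,t)-\log|\ell'(1,t)| .$$
By Lemma 4, $\Lambda$ does not depend on $\ell$, and by (1.1), $|\Lambda|\le\log(2\kappa^2)$ there. Both $\log\ell'(0,\cdot)$ and $-\log|\ell'(1,\cdot)|$ increase. So the increment of $\log\ell'(0,\cdot)$ over an interval lies between zero and that of $\Lambda$.

Fix $\ell_0\in\mathcal L$ and take $v=w_{\ell_0}$, so that $w_\ell/v=\ell'(0,\cdot)/\ell_0'(0,\cdot)$. The hypothesis of (b) then holds with $\rho=e^{2/3}$ on any interval where $\Lambda$ varies by at most $2/3$.

We have thus partitioned $T$ into at most $2+\lceil3\log(2\kappa^2)\rceil$ intervals, on each of which $2/\rho\ge1+1/40$. Apply (6.1) with $s=2$ to the traces of the $A_j$ on each interval. Enlarging $U$ preserves (3.1), so the resulting inequalities can be added. This gives $\mathrm P(s,1/40)$ for some $s\le11+12\log\kappa$.

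### Lower bounds

Suppose that distinct points $t_1,\dots,t_m$ in the interior of $T$, masses $\mu_i>0$, and weight functions $w_1,\dots,w_m$ of the family satisfy
$$(1+\eta)\,\mu_kw_k(t_k)>\sum_{i\ne k}\mu_iw_k(t_i)\qquad\text{for all }k, \tag{6.2}$$
with $m\ge2$. Then $\mathrm P(m-1,\eta)$ fails. To see this, let $A_i$ consist of $\lfloor M\mu_i\rfloor$ points very close to $t_i$, with $M$ large. A union of at most $m-1$ of these sets omits some $A_k$, and then (3.1) fails for $A_k$ and $w_k$.

Our examples are Bregman losses (1.2), for which $\ell''(y,t)=w(t)[1+(t-y)(\log w)'(t)]$. If $0<u\le1$, then
$$-\frac3{4(t+u)}\le(\log w)'(t)\le0\quad\text{implies}\quad\frac{w(t)}4\le\ell''(y,t)\le\frac{2w(t)}u. \tag{6.3}$$

*Examples for (a) and (c).* The case $m=1$ is settled by $s^*\ge2$. For $m\ge2$, take
$$t_k=256^{-k},\qquad\mu_k=4^{-k},\qquad w_k(t)=(t+t_k)^{-1/2},\qquad k=1,\dots,m .$$
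Then $\mu_kw_k(t_k)=4^k/\sqrt2$, whereas
$$\sum_{i\ne k}\mu_iw_k(t_i)\le\sum_{i\ne k}4^{k-|i-k|}<\tfrac23\,4^k .$$
So (6.2) holds with $\eta=0$, and $s^*\ge s_0\ge m$. This shows that (a) is attained.

By (6.3), the second derivatives lie in $[1/6,\,2^{12m+1}]$. After multiplication by a constant, these losses satisfy (1.1) as soon as $\kappa\ge2^{12m+4}$. This proves the logarithmic lower bound.

*Example for (b).* Let $m=\lfloor\rho\rfloor+1$. Choose a compactly supported $C^1$ function $\psi$ with $0\le\psi\le\psi(0)=\log\rho$ and $|\psi'|\le1/4$. For $u$ small enough, there are distinct points $t_1,\dots,t_m\in(0,1)$ such that $\psi\big(\log\frac{t_i+u}{t_k+u}\big)=0$ whenever $i\ne k$. Put
$$v(t)=(t+u)^{-1/2},\qquad w_k(t)=v(t)\exp\psi\Big(\log\frac{t+u}{t_k+u}\Big),\qquad\mu_i=\frac1{v(t_i)}.$$
By (6.3), the corresponding losses satisfy (1.1) for some $b_1,b_2$. Also $1\le w_k/v\le\rho$.

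Condition (6.2) reads $(1+\eta)\rho>\lfloor\rho\rfloor$, which holds for every $\eta>0$. For $\tau>0$ small enough, Theorem 1(iv) gives $s^*\ge m$. The same bound follows for $\tau=0$. □

## 7. Remarks

**Segments cannot replace splices.** Take $\tau=0$ and $0<a\le1/2$. Consider the two Bregman losses with $w_\pm(t)=1\pm a(t-\frac12)$, whose second derivatives lie in $[1-3a/2,1+3a/2]$. Let $Y=1/2$, let $X$ be uniform on $\{1/4,3/4\}$, and let $g_1(x)=x-a/16$ and $g_2(x)=x+a/16$.

A convex combination of $g_1$ and $g_2$ has the form $g(x)=x+z$, and
$$R_\pm(g)=\frac{z^2}2+\frac1{32}\pm a\Big(\frac{z^3}3+\frac z{16}\Big).$$
Hence $[R_+(g)-R_+(g_1)]+[R_-(g)-R_-(g_2)]\ge a^2/256$ for every $z$. Any rule that returns a convex combination, such as the star algorithm or a progressive mixture rule, therefore has $\mathcal E\ge a^2/512$ at every sample size. By Theorem 2(a), splices of two functions are optimal for this pair of losses.

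**What is not determined.** Theorem 1(iv) uses (1.3) at arbitrarily small $\varepsilon$. It does not give the exact rate at a fixed confidence level in the borderline case $s=s_0<s_1$. When $\tau=0$ and $s_0<s_1$, we do not decide in general which of these two consecutive integers equals $s^*$. The best constant in front of $\log\kappa$ is also left open.

## References

[1] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.

[2] J.-Y. Audibert. Proof of the optimality of the empirical star algorithm. Note accompanying [1].

[3] A. Chernov and V. Vovk. Prediction with expert evaluators' advice. arXiv:0902.4127, 2009.

[4] W. Ehm, T. Gneiting, A. Jordan, and F. Krüger. Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. *J. R. Stat. Soc. B*, 78, 2016.

[5] R. Frongillo, H. Luo, N. A. Mehta, and J. Schneider. Toward simultaneously optimal regret in U-calibration. arXiv:2606.18527, 2026.

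[6] S. Gaïffas and G. Lecué. Hyper-sparse optimal aggregation. *J. Mach. Learn. Res.*, 12, 2011.

[7] I. Gibbs and R. J. Tibshirani. Sample-efficient omniprediction for proper losses. arXiv:2510.12769, 2025.

[8] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. *ITCS*, 2022.

[9] V. Kanade, P. Rebeschini, and T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. *J. Mach. Learn. Res.*, 25, 2024.

[10] G. Lecué and S. Mendelson. Aggregation via empirical risk minimization. *Probab. Theory Related Fields*, 145:591–613, 2009.

[11] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[12] J. Liu, H. Luo, and L. J. Ratliff. Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023, 2026.

[13] S. Mendelson. An unrestricted learning procedure. *J. ACM*, 66, 2019.

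[14] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 14, 1978.

[15] M. D. Reid and R. C. Williamson. Composite binary losses. *J. Mach. Learn. Res.*, 11, 2010.

[16] I. Steinwart, C. Pasin, R. C. Williamson, and S. Zhang. Elicitation and identification of properties. *COLT*, 2014.

[17] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
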